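# Soft Multiple-Step Policy Iteration Converges Exactly When It Is Monotone

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead is often combined with soft policy updates in Reinforcement Learning. Efroni, Dalal, Scherrer and Mannor [1] found the stepsizes for which such an update is guaranteed to improve the policy, when the lookahead depth is fixed or geometric. They asked whether convergence can survive without this guarantee. We settle both matters for every almost surely finite random depth $N$. A soft update with stepsize $\alpha$ improves in all MDPs if and only if $N$ has a log-concave tail and $\alpha\ge\Pr(N>1)$. The same condition is necessary and sufficient for the repeated update to converge to optimality in all MDPs. Below the threshold, a single MDP defeats all stepsize sequences with a given upper bound, including vanishing and adaptive ones: the error never drops below $1-\varepsilon$ times its initial value.

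## 1 Introduction

Many policy optimization methods move the current policy only part of the way towards a greedy one. For the 1-step greedy policy, every stepsize $\alpha$ gives an improvement [2, 1], and the error contracts by the factor $1-\alpha(1-\gamma)$ [3]. Multiple-step greedy policies yield faster rates under hard updates [4], and under mirror descent updates with sufficiently large adaptive stepsizes [5].

Small steps behave differently. By [1, Theorem 1], mixing with the $\kappa$-greedy policy improves in all MDPs if and only if $\alpha\ge\kappa$. For the $h$-greedy policy with $h>1$, the condition is $\alpha=1$. That theorem concerns one update and two particular lookaheads. Whether the non-monotone schemes can still converge is left open in [1, Section 7].

We strengthen the theorem in two ways. First, we characterize monotone improvement for every distribution of the lookahead depth (Section 4). The two known thresholds become instances of one formula, and a further requirement, log-concavity, appears. Second, we show that this characterization is also the exact boundary of convergence (Section 5). In particular, for $\kappa<1$, no constant stepsize below $\kappa$ is safe, however close to $\kappa$ it is.

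## 2 Preliminaries

We consider Markov Decision Processes (MDPs) $(\mathcal S,\mathcal A,P,r,\gamma)$ with finitely many states and actions and with $\gamma\in(0,1)$. A stationary, possibly stochastic, policy $\pi$ has value $v^\pi$ and action-value $q^\pi$. The optimal value is $v^*$. We write

$$T^\pi v=r^\pi+\gamma P^\pi v,\qquad Tv=\max_\pi T^\pi v .$$

These operators are monotone $\gamma$-contractions with fixed points $v^\pi$ and $v^*$. Vector inequalities are entry-wise, and $\|\cdot\|$ is the max norm. A *plan* is any rule for choosing actions. It may use the history and its own randomness.

## 3 The $N$-Greedy Policy

Let $N$ be a random depth in $\{1,2,\dots\}\cup\{\infty\}$, independent of the trajectory and not observed by the planner. Put

$$p_t=\Pr(N>t),\qquad \xi_N=\mathbb E[\gamma^N]\le\gamma .$$

For a value function $v$, define

$$q_N^v(s,a)=\sup_{\text{plans}}\mathbb E\Big[\sum_{t<N}\gamma^tr(s_t,a_t)+\gamma^Nv(s_N)\;\Big|\;s_0=s,\ a_0=a\Big],$$

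where the last term is zero if $N=\infty$. Let $T_Nv(s)=\max_aq_N^v(s,a)$. The set $\mathcal G_N(v)$ of *$N$-greedy policies* consists of the policies supported on maximizing actions.

An $N$-greedy policy thus plays the first action of a plan that maximizes a weighted average of multiple-step returns. The choice $N\equiv h$ gives the $h$-greedy policy, and $p_t=\kappa^t$ gives the $\kappa$-greedy policy [4, Proposition 11]. Generating dynamic programming operators from stopping times is a classical idea [6].

**Definition 1.** The depth $N$ is *log-concave* if $p_{t+1}^2\ge p_tp_{t+2}$ for all $t\ge0$.

Equivalently, the continuation probabilities $\kappa_t=p_{t+1}/p_t$ are nonincreasing, where $\kappa_t=0$ when $p_t=0$.

## 4 Policy Improvement with Soft Updates

We begin with a single update. Given $\pi$ and $\pi_N\in\mathcal G_N(v^\pi)$, let $\pi(\alpha,N)=(1-\alpha)\pi+\alpha\pi_N$.

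**Theorem 1.** *Fix $N$, $\alpha\in(0,1]$ and $\gamma\in(0,1)$. The inequality $v^{\pi(\alpha,N)}\ge v^\pi$ holds for all MDPs with discount $\gamma$, all $\pi$ and all $\pi_N$ if and only if*

$$N\text{ is log-concave}\quad\text{and}\quad\alpha\ge p_1. \tag{1}$$

*Under (1), $v^{\pi(\alpha,N)}\ge(1-\alpha)v^\pi+\alpha T_Nv^\pi$, and some entry improves strictly unless $v^\pi=v^*$.*

*Proof sketch.* The full proof is in Appendix A. Under log-concavity, the gain that a plan postpones beyond its first action is at most $p_1$ times the gain from planning afresh. A step of size $\alpha\ge p_1$ collects at least this much. The failure for $\alpha<p_1$ follows the Tightrope example of [1].

To see why log-concavity matters, let $N$ be uniform on $\{1,3\}$. Consider three consecutive optional moves with discounted rewards $-\frac1{10},-\frac34,1$, and let $\pi$ always decline. At the first move, the whole sequence appears to be worth $-\frac1{10}-\frac38+\frac12>0$. At the second move, the remainder appears to be worth $-\frac34+\frac12<0$. So the greedy policy pays to start and then gives up. This is the task abandonment known from time-inconsistent planning [7]. ∎

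Geometric and constant depths are log-concave, with $p_1=\kappa$ and $p_1=1$ (for $h>1$), respectively. Theorem 1 therefore contains both parts of [1, Theorem 1]. Among the new cases, a depth uniform on $\{1,\dots,h\}$ has threshold $1-1/h$, and a geometric depth truncated at any $h\ge2$ keeps the threshold $\kappa$.

## 5 Soft $N$-Policy Iteration

We now repeat the update, with exact evaluation and exact planning.

> **Algorithm 1: Soft $N$-Policy Iteration**
>
> Initialize $\pi_0$. For $k=0,1,\dots$:
> 1. Choose $\pi_k'\in\mathcal G_N(v^{\pi_k})$ and $\alpha_k\in[0,1]$.
> 2. Set $\pi_{k+1}=(1-\alpha_k)\pi_k+\alpha_k\pi_k'$.

A *run* is any sequence generated this way. Ties may be broken arbitrarily, and stepsizes may be chosen with full knowledge of the MDP.

**Theorem 2.**

1. *If $N$ is log-concave and $\alpha_k\ge p_1$ for all $k$, then every run in every MDP satisfies*
$$\|v^*-v^{\pi_k}\|\le\prod_{i<k}\big(1-\alpha_i(1-\xi_N)\big)\,\|v^*-v^{\pi_0}\| .$$
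2. *Let $N<\infty$ almost surely and $\bar\alpha,\varepsilon\in(0,1)$. Suppose that $\bar\alpha<p_1$ or that $N$ is not log-concave. Then there are an MDP with two actions and a deterministic suboptimal policy $\pi_0$ such that every run with stepsizes in $[0,\bar\alpha]$ satisfies*
$$\|v^*-v^{\pi_k}\|\ge(1-\varepsilon)\,\|v^*-v^{\pi_0}\|\qquad\text{for all }k.$$
*If $N$ is not log-concave, this also holds for runs with $\alpha_k\equiv1$.*

*Proof sketch.* The full proof is in Appendix B. The first statement follows from Theorem 1. For the second, a temporary loss must be made to recur forever.

We let the agent visit the counterexample of Theorem 1 many times, which magnifies the loss. The magnified loss makes a poor exit look attractive, and the policy opens the way to it. The risk of taking this exit then acts as a toll on the good actions, and the policy unlearns them. Once the exit has closed again, the toll disappears and the loss recurs. A second, better exit keeps the toll effective during the unlearning. Two copies of the counterexample, released at different toll levels, prevent an escape by a well-timed large step. ∎

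For $N\equiv1$, the first statement gives the rate of [3]. For hard $h$- and $\kappa$-greedy updates, it gives the rates of [4]. Cycling has also been shown for Monte Carlo optimistic policy iteration [8], where it is caused by nonuniform updates of the value estimates. Here all values are exact and all states are updated together.

Combining the two theorems answers the question of [1].

**Corollary 3.** *Let $N<\infty$ almost surely and $\alpha\in(0,1]$. The following are equivalent:*

- *the update with stepsize $\alpha$ is monotone in all MDPs;*
- *$v^{\pi_k}\to v^*$ for every run with $\alpha_k\equiv\alpha$ in every MDP;*
- *condition (1) holds.*

*In particular, convergence is guaranteed exactly for $\alpha\ge\kappa$ with the $\kappa$-greedy policy ($\kappa<1$), and exactly for $\alpha=1$ with the $h$-greedy policy ($h>1$).*

The case $\kappa=1$ must be excluded, since the greedy policy is then optimal whatever $\pi_k$ is.

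**Remark 1 (Choice of depth).** Condition (1) gives $p_t\le p_1^t\le\alpha^t$. Since $1-\xi_N=(1-\gamma)\sum_t\gamma^tp_t$, the factor $1-\alpha(1-\xi_N)$ is at least $(1-\alpha)/(1-\alpha\gamma)$. Equality holds for the geometric depth with $\kappa=\alpha$. This is therefore the deepest safe lookahead for a given stepsize.

## 6 Discussion and Future Work

For soft updates towards lookahead policies, monotonicity in all MDPs and convergence in all MDPs are the same property. The online algorithm of [1] uses the $\kappa$-greedy action only when it passes a 1-step improvement test. Theorem 2 shows that, in the exact synchronous setting, small or vanishing stepsizes cannot replace such a safeguard. It also shows that averaging over depths can break even hard policy iteration, although each depth is safe on its own.

The MDP in Theorem 2 is large and its discount is close to one. We have not determined the convergence boundary for a fixed $\gamma$ or a fixed number of states. Nor have we extended the lower bound to sampled, asynchronous updates.

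## Appendix A. Proof of Theorem 1

### A.1 Sufficiency

Write $v=v^\pi$ and $\Delta(s,a)=q^\pi(s,a)-v(s)$. Telescoping and the independence of $N$ give

$$q_N^v(s,a)=v(s)+\sup_{\text{plans}}\mathbb E_{s,a}\sum_{t\ge0}\gamma^tp_t\Delta(s_t,a_t). \tag{2}$$

Let $A=T_Nv-v$ and

$$B(s)=\sup_{\text{plans}}\mathbb E_s\sum_{t\ge0}\gamma^tp_{t+1}\Delta(s_t,a_t).$$

Actions drawn from $\pi$ have zero expected advantage, so $A,B\ge0$. Separating the first term of (2) yields

$$v+A=T(v+B)=T^{\pi_N}(v+B). \tag{3}$$

**Lemma 4.** *If $N$ is log-concave, then $B\le p_1A$.*

*Proof.* If $p_1=0$, then $B=0$. Otherwise, the sequence $\kappa_t/p_1$ starts at $1$ and is nonincreasing. So there is an independent time $\tau\in\{1,2,\dots,\infty\}$ with $\Pr(\tau>t)=\kappa_t/p_1$. Given a plan $\varphi$, follow $\varphi$ at times $t<\tau$ and $\pi$ afterwards. Using this plan in (2),

$$A(s)\ge\sum_t\gamma^tp_t\frac{\kappa_t}{p_1}\mathbb E^\varphi_s\Delta(s_t,a_t)=\frac1{p_1}\mathbb E_s^\varphi\sum_t\gamma^tp_{t+1}\Delta(s_t,a_t).$$

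Take the supremum over $\varphi$. ∎

Assume (1) and let $\pi^+=\pi(\alpha,N)$. By (3) and Lemma 4,

$$T^{\pi^+}(v+B)=(1-\alpha)(v+\gamma P^\pi B)+\alpha(v+A)\ge v+\alpha A\ge v+B .$$

The iterates of $T^{\pi^+}$ from $v+B$ therefore increase to $v^{\pi^+}$, and $v^{\pi^+}\ge v+\alpha A$. Also, (3) gives $A\ge Tv-v\ge0$, and $Tv-v$ is nonzero unless $v=v^*$.

### A.2 Necessity

We prove more than is needed here, for use in Appendix B.

A *rope* is an undiscounted chain with positions $0,\dots,\ell$, where $\ell\ge1$. At each position, the action *quit* ends the episode with no reward. At position $i<\ell$, the action *go* pays $\rho_i=-c_i$ and moves to $i+1$. At position $\ell$, it pays $\rho_\ell=1-\theta$ and ends the episode. We call $\theta\in\mathbb R$ the *toll*. The costs satisfy $0<c=c_0\le c_i\le1$.

Let $w_i$ be the probability of go at position $i$. The values satisfy $u_i(w,\theta)=w_i(\rho_i+u_{i+1}(w,\theta))$, with $u_{\ell+1}=0$. A deterministic plan is specified by the last position at which it goes. Hence the lookahead value of quit is $0$, and that of go at position $i$ is

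$$g_i(w,\theta)=\max_{0\le j\le\ell-i}\ \sum_{t=0}^{j}\big[p_t\rho_{i+t}+(p_t-p_{t+1})u_{i+t+1}(w,\theta)\big].$$

Put $R(w)=u_0(w,0)$, $n(w)=w_0\cdots w_\ell$ and $\Lambda=(\ell+1)^2$. Since $u_i=\sum_{j\ge i}\rho_jw_i\cdots w_j$, each $u_i(\cdot,0)$ is $\Lambda$-Lipschitz, and $u_1(w,0)\le w_1$. Moreover,

$$u_0(w,\theta)=R(w)-\theta\, n(w),\qquad R(w)=w_0\big(u_1(w,0)-c\big)\le w_0(w_1-c). \tag{4}$$

**Lemma 5.** *Let $\bar\alpha\in(0,1]$, and suppose that $\bar\alpha<p_1$ or that $N$ is not log-concave. There are a rope with $R(\mathbf 1)>0$ and a number $0<\delta\le c/(\Lambda+3)$ such that:*

- *(a) If $\theta\ge2$, then $g_i\le-\delta$ for all $i$ and $w$.*
- *(b) If $\|w\|\le\delta$ and $\theta\le\delta$, then $g_0\ge\delta$.*
- *(c) If $N$ is log-concave, then $\bar\alpha+2\delta\le c$. Otherwise, $g_1\le-\delta$ whenever $\|w\|\le\delta$ and $\theta\ge-\delta$.*

*Proof.* If $N$ is log-concave, take $\ell=1$ and $c\in(\bar\alpha,p_1)$. Then $g_0(0,0)=p_1-c>0$.

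Otherwise, there are $m\ge0$ and $\bar c$ with $0<\kappa_m<\bar c<\kappa_{m+1}$. Take $\ell=m+2$, $c_{m+1}=\bar c$ and $c_0=\dots=c_m=c\le\bar c$. Choose $c$ so small that

$$g_0(0,0)\ge-(m+1)c-\bar c\,p_{m+1}+p_{m+2}>0 .$$

In $g_1(0,0)$, the full sum is at most $-\bar c\,p_m+p_{m+1}<0$, and every shorter sum is at most $-c$. So $g_1(0,0)<0$.

In both cases $\sum_{t=0}^\ell p_t\rho_t>0$ at $\theta=0$. As $p_t$ is nonincreasing and only $\rho_\ell$ is positive, this implies $R(\mathbf 1)=\sum_t\rho_t>0$.

Each $g_i$ is continuous, and nonincreasing in $\theta$. Hence (b) and (c) hold for small $\delta$. If $\theta\ge2$, all rewards are at most $-c$ and all values are nonpositive, which gives (a). ∎

Suppose that (1) fails, and apply Lemma 5 with $\bar\alpha=\alpha$. Set $\theta=0$ and multiply the reward at position $i$ by $\gamma^{-i}$. In the resulting $\gamma$-discounted MDP, position $i$ has value $\gamma^{-i}u_i$, and go has lookahead value $\gamma^{-i}g_i$.

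Let $\pi$ always quit. After the update, $w_0=\alpha$ by (b), and $w_1<c$ by (c). By (4), the value of position $0$ drops from zero to a negative number. ∎

## Appendix B. Proof of Theorem 2

Using an optimal policy as the plan gives $v^*-T_Nv\le\xi_N\|v^*-v\|\mathbf 1$. By Theorem 1,

$$0\le v^*-v^{\pi_{k+1}}\le(1-\alpha_k)(v^*-v^{\pi_k})+\alpha_k(v^*-T_Nv^{\pi_k}).$$

This proves the first statement.

For the second, we build an undiscounted model (B.1) and turn it into a discounted MDP with predictable greedy decisions (B.2). We then show that every run is trapped (B.3, B.4). The construction hides large value differences behind unlikely transitions, a device familiar from lower bounds for policy iteration [9].

### B.1 An undiscounted model

**Constants.** Take the rope and $\delta$ from Lemma 5, and set

$$\nu=1-\bar\alpha,\quad b_1=\frac{\delta}{4\Lambda},\quad b_2=1-b_1,\quad\lambda_1=\frac\delta4,\quad\lambda_2=1,$$

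$$r_*=\frac{b_1\delta^2}4,\quad t_*=\frac{r_*}{2\Lambda},\quad Y_-=\frac{32}\delta .$$

Choose $\beta\in(0,r_*/8]$ with $R(\mathbf 1)/(3\beta)\ge7/\varepsilon$. Then choose $\omega$, an integer $D$, and $Y_+$ so that

$$\omega=\frac{\beta}{2(\Lambda+Y_-)},\qquad\frac2D\log\frac{2Y_-}\delta\le\frac\omega2,\qquad Y_+=\Big(\frac4\nu\Big)^DY_- .$$

For $\sigma>0$, let $\eta=\beta\sigma$, and let $D'$ be the least positive integer with

$$D'(1-\nu/8)^{D'-1}\le\eta. \tag{5}$$

Put $X_*=(t_*\nu/(2D'))^D$. As $\sigma\to0$ we have $D'=O(\log(1/\sigma))$, so $\sigma/X_*\to0$. Fix $\sigma$ small enough that

$$\sigma\Lambda<\tfrac18,\qquad X_*>\sigma Y_+,\qquad(\Lambda+Y_+)(\sigma Y_+/X_*)^{1/D}\le\beta/4. \tag{6}$$

Finally, let $\zeta=\delta\eta\sigma/3$. These choices imply

$$\omega\le\beta\le\delta/4,\qquad t_*\le\delta\le1/7,\qquad\zeta\le\min(\eta/6,\delta\sigma),\qquad b_1\Lambda-b_2\delta\le-\delta/2 .$$

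**States.** Besides an absorbing terminal state with zero reward, the model has three kinds of parts.

- *Two corridors.* The *low* corridor has $D$ gates and exit payoff $0$. The *high* corridor has $D'$ gates and exit payoff $1$. At a gate, the action *open* passes with probability $1$, and *close* passes with probability $\eta$. Passing leads to the next gate or, at the last gate, terminates with the exit payoff. Not passing leads to the hub.
- *Two ropes*, $j=1,2$. They have the zero-toll rewards multiplied by $\sigma$. Quitting leads to the hub. Going at position $\ell$ of rope $j$ enters the low corridor with probability $\lambda_j$, and otherwise leads to the hub.
- *The hub.* It has one action. With probabilities proportional to $\eta,1,b_1,b_2$, it terminates with payoff $2$, enters the high corridor, enters rope 1, or enters rope 2.

Payoffs are included in the expected one-step rewards. A state with one action is given two identical actions.

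**Values.** A policy is described by its go probabilities $w^1,w^2$ and by the passing probabilities $x_i,z_i\in[\eta,1]$ of the low and high gates. Write

$$X=\prod_ix_i,\quad Y=X/\sigma,\quad Z=\prod_iz_i,\quad W=\max_j\|w^j\|,\quad\bar R=\sum_jb_jR(w^j).$$

Let $V$ be the value of the hub. The entrance of the low corridor has value $(1-X)V$. Hence position $i$ of rope $j$ has value $V+\sigma u_i(w^j,\theta_j)$, with toll

$$\theta_j=\lambda_jYV .$$

The Bellman equation at the hub reads $\Phi(V)=0$, where

$$\Phi(y)=\eta(2-y)+Z(1-y)+\sigma\sum_jb_ju_0(w^j,\lambda_jYy)=\Psi-\Gamma y,$$

$$\Psi=2\eta+Z+\sigma\bar R,\qquad\Gamma=\eta+Z+X\sum_jb_j\lambda_jn(w^j)\in[\eta,3].$$

Thus $V-y=\Phi(y)/\Gamma$ for every $y$. Three facts follow.

- **(F1)** If $\bar R\le0$, then $\Psi\le2\Gamma$, so $V\le2$.
- **(F2)** If $(\Lambda+Y)W\le\beta/2$, then $\Phi(1)\ge\eta-\sigma(\Lambda+Y)W\ge\eta/2$, so $V\ge1+\zeta$.
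- **(F3)** If $Z\le\eta$ and $\bar R\le-r_*/2$, then $\Psi\le-\eta$, so $V\le-\zeta$.

### B.2 Passing to a discounted MDP

Call a transition *internal* if it moves from one position of a rope to the next. On every other transition between nonterminal states, insert a path of $M$ states, each with one action and zero reward. Then discount by $\gamma$. The policies of this MDP correspond to those of the model. The symbols $V$ and $\theta_j$ keep their undiscounted meaning.

**Lemma 6.** *One can choose $M$ and $\gamma<1$ so that the following holds for every policy $\pi$. At each original state, $v^\pi$ is within $1$ of its value in the model. Moreover, every policy in $\mathcal G_N(v^\pi)$ obeys these rules:*

- *At position $i$ of rope $j$, it goes if $g_i(w^j,\theta_j)\ge\delta$ and quits if $g_i(w^j,\theta_j)\le-\delta$.*
- *In the corridor with exit payoff $e$, it opens every gate if $V\le e-\zeta$ and closes every gate if $V\ge e+\zeta$.*

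*Proof.* First take $\gamma=1$. The insertion leaves the original values and advantages unchanged, and the inserted states have zero advantage.

Under any plan, the process reaches the hub or terminates after a bounded number of original states. At the hub, it terminates with probability $\eta/(2+\eta)$. So there is a constant $C$, independent of $M$, the plan and $\pi$, that bounds both $|\Delta|$ and the expected number of visits to original nonterminal states. In particular, (2) remains valid.

Define $\hat q$ by stopping the sum in (2) after the first non-internal transition. Any later nonzero term has weight at most $p_M$. Hence $\|q_N^{v^\pi}-\hat q\|\le C^2p_M$, which tends to zero because $N<\infty$ almost surely.

For fixed $M$, the termination time has a geometric tail, uniformly over plans. So as $\gamma\uparrow1$, both $v^\pi$ and $q_N^{v^\pi}$ converge to their undiscounted versions, uniformly in $\pi$. Choosing $M$ and then $\gamma$, we can make the discounted $q_N^{v^\pi}$ uniformly as close to $\hat q$ as we wish.

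In a rope, $\hat q(\text{go})-\hat q(\text{quit})=\sigma g_i(w^j,\theta_j)$. At a gate, $\hat q(\text{open})-\hat q(\text{close})$ equals $(1-\eta)(e-V)$ times the product of the later passing probabilities. In each case of the lemma, the difference therefore has the required sign and has magnitude at least

$$\min\{\sigma\delta,\ (1-\eta)\eta^{D+D'}\zeta\}>0 .$$

Make the approximation error less than half of this number, and the error in the values at most $1$. ∎

Fix this MDP. Lemma 5(c), Lemma 6 and (4) give one more fact.

- **(F4)** If $\|w^j\|\le\delta$ and $\theta_j\ge-\delta$, then after a step of size at most $\bar\alpha$ we have $w^j_1\le c-\delta$, and hence $R(w^j)\le-\delta w_0^j$.

### B.3 The four phases

In this subsection all stepsizes lie in $[0,\bar\alpha]$. Let $\mu(k,k')=\prod_{k\le i<k'}(1-\alpha_i)$. Each coordinate $y\in\{w_i^j,x_i,z_i\}$ satisfies

$$\mu\, y(k)\le y(k')\le\mu\, y(k)+1-\mu,\qquad\mu=\mu(k,k'). \tag{7}$$

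The upper bound is attained if go (or open) is chosen throughout, and the lower bound if quit is. If close is chosen throughout, then $y(k')=\mu\, y(k)+(1-\mu)\eta\le y(k)$.

Call a policy

- *ready* if $Y\le Y_-$, $W\le\omega/2$, and all $z_i\le1/2$;
- *released* if $Y\le\delta/2$, $\|w^2\|\le\delta/2$, both $R(w^j)\le0$, and all $z_i\le1/2$;
- *failing* if $\bar R\le-r_*$ and all $z_i\le1-\nu/4$;
- *blocked* if $X\ge t_*^D$.

One class *leads to* another if every run started in the first has $V\le2$ at all times before it first enters the second. If it never enters the second, this means at all times. In each proof below the run starts at time $0$. The times $k_1,k_2,k_3$ may be infinite, and statements about the policy at such a time apply when it is finite.

**Lemma 7.** *Ready leads to released or failing.*

*Proof.* Let $k_1$ be the first time with $Y\le\delta/2$. If $k_1=0$, the policy is released, by (4). So assume $k_1>0$.

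We claim that $W\le\omega$ and $1+\zeta\le V\le2$ at each time $k<k_1$. Suppose that this holds before time $k$. Then all gates have chosen close so far. At those times $x_i\ge X>\delta\sigma/2\ge2\eta$, so a step of size $\alpha$ multiplied $x_i$ by at most $1-\alpha/2$. Hence

$$\frac\delta2<Y(k)\le Y_-\exp\Big(-\frac D2\sum_{i<k}\alpha_i\Big).$$

By the choice of $D$, $\sum_{i<k}\alpha_i\le\omega/2$, so $W(k)\le\omega$. The claim at time $k$ now follows from (4), (F1) and (F2).

Consider the step from $k_1-1$ to $k_1$, of size $\alpha$. Both tolls are nonnegative at this step. So at time $k_1$, (F4) gives $R(w^j)\le-\delta w_0^j\le0$ for both ropes. Also, all $z_i\le1/2$. There are two cases.

- Suppose $\alpha\le\delta/4$ or $Y(k_1-1)\ge2$. In the latter event $\theta_2\ge2$, so rope 2 quits everywhere. Either way $\|w^2(k_1)\|\le\delta/2$, and the new policy is released.
- Otherwise, $\theta_1\le(\delta/4)\cdot2\cdot2=\delta$, so rope 1 goes at position $0$. Then $w_0^1(k_1)>\delta/4$ and $\bar R(k_1)\le-r_*$, and the new policy is failing. ∎

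**Lemma 8.** *Released leads to failing or blocked.*

*Proof.* Let $t_k=1-\mu(0,k)$, and let $k_1$ be the first time with $t_k>\delta/2$. By (7), $\|w^2\|\le\delta$ before $k_1$. Up to and including $k_1$, we also have $1-z_i\ge(1-\delta/2)\nu/2\ge\nu/4$.

Consider a step of size $\alpha$ that ends before $k_1$ and in which rope 2 goes at position $0$. Write $w,w'$ for $w^2$ before and after the step. By (4),

$$\begin{aligned}R(w')-R(w)&=(w_0'-w_0)\big(u_1(w',0)-c\big)+w_0\big(u_1(w',0)-u_1(w,0)\big)\\&\le-\alpha(1-\delta)(c-\delta)+\alpha\delta\Lambda\le-\alpha\delta .\end{aligned}$$

Since $R(w^1)$ grows by at most $\alpha\Lambda$, $\bar R$ falls by at least $\alpha\delta/2$. By (5), $Z$ grows by at most $\alpha\eta=\alpha\beta\sigma$. So neither $\bar R$ nor $\Psi$ increases in such a step.

We now show by induction that $V\le2$ and $\theta_2\le\delta$ at each time $k<k_1$. If this holds earlier, then rope 2 has always gone at position $0$, by Lemma 5(b). So $\bar R$ and $\Psi$ are nonincreasing up to time $k$, and (F1) gives $V(k)\le2$. For the toll there are two cases.

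- If $V\ge\zeta$ at all earlier times, the low gates have always chosen close. Then $Y(k)\le\delta/2$, so $\theta_2(k)\le\delta$.
- If $V(k')<\zeta$ for some $k'<k$, then $\Psi(k)\le\Psi(k')\le3\zeta$. Hence $V(k)\le3\zeta/\eta=\delta\sigma$, and again $\theta_2(k)\le\delta$.

This completes the induction. At time $k_1$, we therefore have $w_0^2\ge t_{k_1}$, while $R(w^1)\le\Lambda t_{k_1}$. If $w_1^2(k_1)\le c-\delta$, then (4) gives

$$\bar R(k_1)\le(b_1\Lambda-b_2\delta)\,t_{k_1}\le-\delta^2/4\le-r_*,$$

and the policy is failing.

If instead $w_1^2(k_1)>c-\delta$, the last step had size greater than $c-2\delta\ge t_*$. By (F4), it was taken with $\theta_2<-\delta$, and hence with $V<-\delta\sigma\le-\zeta$. All low gates chose open in that step, so the policy is blocked. ∎

**Lemma 9.** *Failing leads to blocked.*

*Proof.* As long as $1-\mu(0,k)\le t_*$, (7) gives $\bar R\le-r_*+\Lambda t_*=-r_*/2$ and $z_i\le1-\nu/8$. Then $Z\le\eta$ by (5). By (F3), $V\le-\zeta$, and all low gates choose open. At the first time with $1-\mu(0,k)>t_*$, every $x_i$ therefore exceeds $t_*$. ∎

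**Lemma 10.** *Blocked leads to ready.*

*Proof.* Define

$$L=1-\frac{\Phi(1)}\eta=\frac1\beta\sum_jb_j\Big[\sum_{i<\ell}c_iw_0^j\cdots w_i^j+(\lambda_jY-1)\,n(w^j)\Big].$$

Call a policy *protected* if $L\le3/2$ or $Z\ge1/2$.

In the region $Y\ge Y_-$ we have $\lambda_jY\ge8$. There, $L$ is nonnegative, and nondecreasing in $Y$ and in every $w_i^j$. The rope term of $\Phi(y)$ is nonincreasing in $y$ and equals $-\eta L$ at $y=1$. The following hold in this region.

1. We have $\Phi(2)\le-Z-\eta L\le0$, so $V\le2$.
2. If $L>3/2$, then $\Phi(1)<-\eta/2$. So $V\le1-\zeta$, and the high gates choose open.
3. A protected policy has $V>1/4$. Indeed, if $L\le3/2$, then $\Phi(1/4)\ge7\eta/4-\eta L>0$. If $Z\ge1/2$, then $\Phi(1/4)\ge3/8-\sigma\Lambda-1/4>0$. Consequently both tolls are at least $2$, the ropes quit everywhere, and the low gates choose close.
4. Protection persists while the run stays in the region. This follows from item 3 if $L\le3/2$, and from item 2 otherwise.

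Let $k_1$ be the first protected time. We claim that $X\ge X_*>\sigma Y_+$ up to and including $k_1$. This holds at time $0$. Suppose that it holds through time $k<k_1$. By item 2, the high gates have always chosen open, so

$$\tfrac12>Z(k)\ge1-D'\mu(0,k).$$

Hence $\mu(0,k+1)\ge\nu/(2D')$, and (7) gives $X(k+1)\ge X_*$.

Let $k_2$ be the first time with $Y\le Y_+$, and $k_3$ the first time with $Y<Y_-$. By item 1, $V\le2$ before $k_3$. We have $k_2>k_1$ and $Y(k_2)\ge\nu^DY_+=4^DY_-$, so $k_3>k_2$.

By items 3 and 4 and by (7), $X$ is nonincreasing on $[k_1,k_3]$, and on this interval

$$W(k)\le\mu(k_1,k)\le\big(X(k)/X_*\big)^{1/D}.$$

On $[k_2,k_3]$, (6) then gives $(\Lambda+Y_+)W\le\beta/4$. So $W\le\omega/2$, and the high gates choose close by (F2). Finally,

$$\mu(k_2,k_3)^D\,4^DY_-\le Y(k_3)<Y_- ,$$

so $\mu(k_2,k_3)<1/4$ and $z_i(k_3)\le1/4+\eta\le1/2$. The policy at time $k_3$ is ready. ∎

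### B.4 Conclusion

Let $\pi_0$ quit at every position and close every gate. It is ready. By (6), no blocked policy is ready, so each complete passage through Lemmas 7–10 takes at least one iteration. Hence every run with stepsizes in $[0,\bar\alpha]$ has $V\le2$ at all times.

The same bound holds if $N$ is not log-concave and $\alpha_k\equiv1$. The run then repeats three stages, beginning with $\pi_0$.

1. We have $W=0$ and all low gates are closed. Then $V=(2\eta+Z)/(\eta+Z)\in[1+\zeta,2]$ and $Y\le\beta$, so both tolls lie in $[0,\delta]$.
2. By Lemmas 5 and 6, the next policy closes all gates and has $w_0^j=1$ and $w_1^j=0$ in both ropes. So $\bar R=-c$, and $V\le-\zeta$ by (F3).
3. The next policy opens all gates, so $X=Z=1$. By items 1 and 3 in the proof of Lemma 10, $V\le2$ and the run returns to stage 1.

It remains to compare with the optimum. The policy that always goes and closes every gate has $\Psi\ge\sigma R(\mathbf 1)$ and $\Gamma\le3\eta$. So the optimal hub value of the model satisfies

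$$V^*\ge\frac{R(\mathbf 1)}{3\beta}\ge\frac7\varepsilon .$$

In the model, all values of $\pi_0$ are nonnegative, and all optimal values are at most $V^*+\sigma\le V^*+1$. In the discounted MDP, the optimality gap at an inserted state is at most the gap at the original state it leads to. Lemma 6 therefore gives

$$\|v^*-v^{\pi_0}\|\le V^*+3,\qquad\|v^*-v^{\pi_k}\|\ge(V^*-1)-3>0\quad\text{for all }k,$$

where the second bound is read at the hub. Since $(V^*-4)/(V^*+3)\ge1-\varepsilon$, the proof is complete. ∎
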